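# Size Limits for Exact Robust Planning with Sampled State-Dependent Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of exact convex formulations for robust planning with sector-bounded uncertainties evaluated at the realized state. A time-invariant plant, a time interval and a terminal constraint direction are fixed. The interval is divided into $N$ steps, and uncertain impulses scale with the step length. For one uncertainty channel, we give an exact linear formulation of size $O(N^{m+1})$ on every grid, where $m$ is a finite count of adjoint sign changes. We then prove three unconditional lower bounds for semidefinite formulations. For every even $m\ge2$, some one-channel plant needs size $N^{\Omega(m)}$ on uniform grids. One plant with three states and two channels needs size $2^{\Omega(N)}$ on suitable nonuniform grids. One plant with six channels needs size $2^{N^{1/30}}$ on uniform grids, when $N$ is a large power of two.

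## I. Introduction

Navigation and actuation errors often grow with the state of a vehicle. If their bounds are evaluated on the nominal trajectory, robust planning admits tractable convex formulations [2], [3]. Spada and Açıkmeşe [1] retain the dependence on the realized state. They split the uncertainty set into polyhedra and dualize each of them. With $n_c$ scalar channels and $N$ steps, their formulation has $2^{n_cN}$ branches, so it grows exponentially when the same maneuver is planned on a finer grid.

Known hardness results do not show that this growth is necessary. Optimization under decision-dependent uncertainty is NP-hard [4], and so is optimal switching between two matrices [5], but the system is part of the input in both cases. The lower bounds of [6] concern specific Lyapunov certificates and also vary the system.

Bounds against all linear or semidefinite formulations come from extension complexity [7], [8]. Following [9], [10], Pelleriti and Pokutta [11] proved exponential bounds for stable sets in bounded-degree graphs. There the graph is written into the constraints. A fixed plant has only finitely many coefficients, so any large hard instance must be generated by its dynamics.

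In this paper, we show how far the size in [1] can be reduced for a fixed plant on a fixed interval, with impulses proportional to the step length. The results are summarized below, where $m$ is the oscillation index of Sec. III-B.

| Channels | Linear size, every plant and grid | Semidefinite size needed by some plant |
|---|---|---|
| 1 | at most $6N^{m+1}$ | $N^{\Omega(m)}$, uniform grids, $m$ even |
| 2 | at most $4^N$ | $2^{\Omega(N)}$, suitable nonuniform grids |
| 6 | at most $64^N$ | $2^{N^{1/30}}$, uniform grids, $N$ a large power of two |

The first two rows match up to a constant in the exponent. In the worst case over grids, polynomial size is therefore lost exactly at the second channel. To our knowledge, the polynomial upper bound and the three lower bounds are new.

Several tools are borrowed. Reducing sector uncertainty to extreme gains is standard [12]. The sign-change bound adapts Pólya's factorization [13] and resembles bounds on bang-bang switching [14]. Unions of polytopes are treated as in [15]. We aggregate equations as in knapsack reductions [16], and nest commutators as in the Solovay–Kitaev algorithm [17]. All three lower bounds use [11] as a black box; our contribution is the embedding into fixed plants.

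Sec. II states the problem. Sec. III derives the upper bounds and a criterion for lower bounds. Sec. IV constructs the three examples, and Sec. V concludes.

### A. Notation

We write $\mathcal I^N=\{1,\dots,N\}$ and $e_i$ for a coordinate vector. Distances are measured in the maximum norm.

For a convex set $K$, $\operatorname{xc}(K)$ is the least number of inequalities of a polyhedron that projects onto $K$. Likewise, $\operatorname{sxc}(K)$ is the least order of a linear matrix inequality whose solution set projects onto $K$. Auxiliary variables and equations are free. We have $\operatorname{sxc}\le\operatorname{xc}$, and neither increases when passing to a face or an affine image.

## II. Problem statement

A *plant* consists of matrices $A,B_u,B_p,C$, a vector $\alpha\in\mathbb R^{n_x}$ and a final time $T>0$. On a grid $0=t_0<\dots<t_N=T$ with steps $\Delta_k=t_{k+1}-t_k$, its dynamics are

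$$
\begin{aligned}
x_{k+1}&=e^{A\Delta_k}\big(x_k+\Delta_k(B_uu_k+B_pp_k)\big),\\
q_k&=Cx_k,\qquad |p_k^j|\le|q_k^j|,\quad j\in\mathcal I^{n_c}.
\end{aligned}\tag{1}
$$

This is an instance of the model in [1] with multiplier $\operatorname{diag}(1,-1)$. Sector widths are absorbed into $C$. The factor $\Delta_k$ keeps the total effect of the uncertainty bounded as the grid is refined.

> **Problem 1.** Bound $\operatorname{xc}(\mathcal F)$ and $\operatorname{sxc}(\mathcal F)$ in terms of $N$, where
> $$\mathcal F=\{(x_0,u,\beta)\mid \alpha^\top x_N\le\beta\ \text{ for every realization of (1)}\}.$$

As in [1], $x_0$, $u$ and $\beta$ are decision variables.

## III. Exact formulations via the adjoint system

### A. Reduction of the semi-infinite constraint to a polytope

Index the steps backward by $s_i=T-t_{N-i}$ and $h_i=s_i-s_{i-1}=\Delta_{N-i}$. Define

$$
a(s)=B_p^\top e^{A^\top s}\alpha,\qquad G(s)=B_p^\top e^{A^\top s}C^\top .
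$$

Given *gains* $\theta_i\in[-1,1]^{n_c}$, the adjoint outputs $y_i$ and inputs $\mu_i$ are

$$
y_i=a(s_i)+\sum_{l<i}h_lG(s_i-s_l)\mu_l,\qquad \mu_i^j=\theta_i^jy_i^j,\qquad i\in\mathcal I^N. \tag{2}
$$

Let $\mathcal Q$ be the convex hull of all sequences $\mu$ obtained in this way. It does not depend on the decision variables. Let $\bar x$ be the trajectory of (1) with $p=0$, and set $w_i=h_iC\bar x_{N-i}$. Both $\bar x$ and $w$ are linear in $(x_0,u)$.

**Lemma III.1.** *The point $(x_0,u,\beta)$ belongs to $\mathcal F$ if and only if*

$$
\max_{\mu\in\mathcal Q}\langle w,\mu\rangle\le\beta-\alpha^\top\bar x_N. \tag{3}
$$

*In particular, $\operatorname{xc}(\mathcal F)\le2^{n_cN}$.*

*Proof.* The realizations of (1) are exactly those with $p_{N-i}^j=\theta_i^jq_{N-i}^j$ for some gains. They satisfy

$$
\begin{aligned}
\alpha^\top(x_N-\bar x_N)&=\sum_ih_ia(s_i)^\top p_{N-i},\\
h_lq_{N-l}&=w_l+\sum_{i>l}h_lh_iG(s_i-s_l)^\top p_{N-i}.
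\end{aligned}
$$

Using the same gains in (2) gives $\sum_ih_iy_i^\top p_{N-i}=\sum_lh_l\mu_l^\top q_{N-l}$. After substitution the double sums cancel, leaving $\alpha^\top(x_N-\bar x_N)=\langle w,\mu\rangle$. This proves (3). Since $\mu$ is affine in each gain separately, gains $\pm1$ generate $\mathcal Q$. ∎

### B. Polynomial formulation for one channel

Let $n_c=1$. The *oscillation index* $m$ is the supremum, over all grids and gains, of the number of sign changes in $y_1,\dots,y_N$, with zeros ignored. We have $y_i=Y(s_i)$, where

$$
Y(s)=a(s)+\sum_{s_l<s}h_lG(s-s_l)\mu_l. \tag{4}
$$

**Lemma III.2.** *There is $\omega>0$, depending only on $A,B_p,C$, such that $m\le(n_x+1)\lceil\omega T\rceil$.*

*Proof.* Put $n=n_x$ and $z=(Y,Y',\dots,Y^{(n-1)})$. Between grid points, Cayley–Hamilton gives $z'=Hz$, where $H$ is a companion matrix with unit superdiagonal. At $s_i$, the vector $z$ is multiplied by the lower triangular matrix $I+h_i\theta_ige_1^\top$, where $g=(G(0),\dots,G^{(n-1)}(0))$.

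Using Euclidean norms, set $\omega=1+2\|H\|+2\|g\|$. Let $s_i<\dots<s_{i'}$ be the grid points in an interval of length at most $1/\omega$. On $(s_i,s_{i'}]$, the transition matrix $\Phi$ starting from $s_i^+$ satisfies $\|\Phi-I\|\le e^{1/2}-1<1$. Its leading principal minors are therefore positive. Hence $\Phi=VU$ uniquely, with $V$ lower triangular with positive diagonal and $U$ unit upper triangular.

Jumps change only $V$, so $U$ is continuous. Between jumps,

$$
V^{-1}V'+U'U^{-1}=V^{-1}HV.
$$

Above the diagonal, the only nonzero entries of the right side are the superdiagonal entries $V_{j+1,j+1}/V_{jj}>0$. Thus $v=Uz(s_i^+)$ is continuous and satisfies

$$
v_j'=\frac{V_{j+1,j+1}}{V_{jj}}\,v_{j+1}\quad(j<n),\qquad v_n'=0.
$$

Each $v_j$ has at most one more sign change than $v_{j+1}$. Since $Y=V_{11}v_1$, the outputs $y_{i+1},\dots,y_{i'}$ have at most $n-1$ sign changes. The output $y_i$ and the junction with the preceding interval add at most two. Covering $(0,T]$ by $\lceil\omega T\rceil$ such intervals proves the claim. ∎

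**Theorem III.3.** *For every one-channel plant and every $N$-step grid, $\operatorname{xc}(\mathcal F)\le6N^{m+1}$.*

*Proof.* At most $2N^m$ vectors $\sigma\in\{\pm1\}^N$ have $m$ or fewer sign changes. For each of them, define the polytope

$$
\mathcal P_\sigma=\{\mu\mid|\mu_i|\le\sigma_iy_i(\mu),\ i\in\mathcal I^N\}=\{\mu\mid E_\sigma\mu\le f_\sigma\},
$$

where $E_\sigma$ has $2N$ rows. The union of these polytopes is the set of adjoint inputs. Discard the empty ones, which can be done offline. By linear programming duality, (3) holds if and only if every remaining $\sigma$ has a multiplier satisfying

$$
\lambda_\sigma\ge0,\qquad E_\sigma^\top\lambda_\sigma=w,\qquad f_\sigma^\top\lambda_\sigma\le\beta-\alpha^\top\bar x_N.
$$

This uses at most $2N^m(2N+1)$ inequalities. ∎

### C. Criterion for lower bounds

We use two known results. The *psd rank* of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(P_iR_j)$ with $r\times r$ positive semidefinite factors. The *slack matrix* of a polytope evaluates its facet inequalities at its vertices.

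**Fact 1** ([8]; see also [11, Thm. 2.4]). *If the affine functions $\ell_i$ are nonnegative on $K$ and $z_j\in K$, the finite matrix $[\ell_i(z_j)]$ has psd rank at most $\operatorname{sxc}(K)+1$. For a polytope, $\operatorname{sxc}$ is at most the psd rank of its slack matrix.*

**Fact 2** ([11, Main Thm. 4], with factor two). *There are $c_0>0$ and graphs $\mathcal H_d$ on $d$ vertices, of uniformly bounded degree, such that the following holds for all large $d$. Let $\mathcal S_d$ be the convex hull of the indicator vectors of stable sets of $\mathcal H_d$. If $K\supseteq\mathcal S_d$ and*

$$
\sup_{z\in K}v^\top z\le2\max_{z\in\mathcal S_d}v^\top z\qquad\forall v\in\{0,1\}^d,
$$

*then $\operatorname{sxc}(K)\ge2^{c_0d}$.*

**Assumption III.1.** Each matrix $Ce^{A\Delta_k}B_u$ has full row rank.

A *prescription* fixes some gains at $\pm1$ and leaves the others free. Let $\mathcal T$ be the resulting set of adjoint inputs. We call the prescription *regular* if each output with a fixed gain has the same nonzero sign throughout $\mathcal T$.

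**Lemma III.4.** *Let Assumption III.1 hold, let the prescription be regular, and put $\eta=1/(3d)$ with $d$ large. Suppose that affine maps $X(\mu)\in\mathbb R^d$ and $\psi(\mu)\in\mathbb R$ satisfy:*

1. *$\operatorname{dist}(X(\mu),\mathcal S_d)\le\psi(\mu)+\eta$ for all $\mu\in\mathcal T$;*
2. *each vertex of $\mathcal S_d$ is within $\eta$ of $X(\mu)$ for some $\mu\in\mathcal T$ with $\psi(\mu)\le\eta$.*

*Then*

$$
\operatorname{sxc}(\mathcal F)\ge\operatorname{sxc}(\mathcal Q)-1\ge2^{c_0d}-2d-2. \tag{5}
$$

*Proof.* Under Assumption III.1, successive choices of $x_0,u_0,u_1,\dots$ realize any $w$. Each facet inequality $\langle w,\mu\rangle\le b$ of $\mathcal Q$ therefore gives a point of $\mathcal F$, with $\beta=\alpha^\top\bar x_N+b$. Each vertex $\mu$ gives the linear function $\beta-\alpha^\top\bar x_N-\langle w,\mu\rangle$, which is nonnegative on $\mathcal F$. Evaluating these functions at these points gives the slack matrix of $\mathcal Q$. Fact 1 yields the first inequality.

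Next, impose the fixed gains one at a time, in increasing order of $i$. The output $y_i^j$ depends only on earlier gains, so it already has a constant sign $\sigma$ when its turn comes. The affine function $\sigma(y_i^j-\theta_i^j\mu_i^j)$ is then nonnegative, and it vanishes exactly when $\mu_i^j=\theta_i^jy_i^j$. By induction, $\operatorname{conv}\mathcal T$ is a face of $\mathcal Q$.

Consequently,

$$
K=\{X(\mu)\mid\mu\in\operatorname{conv}\mathcal T,\ \psi(\mu)\le\eta\}+[-\eta,\eta]^d
$$

satisfies $\operatorname{sxc}(K)\le\operatorname{sxc}(\mathcal Q)+2d+1$. Condition 2 gives $K\supseteq\mathcal S_d$. Condition 1 extends to $\operatorname{conv}\mathcal T$ by convexity, so $K$ lies within $3\eta=1/d$ of $\mathcal S_d$. A nonzero $0/1$ objective has optimum at least one on $\mathcal S_d$, and gains at most one on $K$. Fact 2 applies. ∎

**Remark III.5.** The proof also covers the following formulations.

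- The decisions may be restricted to a polytope with the origin in its interior, since the points used above can be scaled.
- If $\mathcal F$ is a union of $U$ sets of semidefinite size at most $r$, grouping those points gives $U(r+1)\ge\operatorname{sxc}(\mathcal Q)$.
- An exact max–min description by linear functions must use every facet hyperplane of $\mathcal F$. It thus has at least $\operatorname{sxc}(\mathcal F)$ terms.

## IV. Lower-bound examples

### A. One channel on a uniform grid

The idea is to extract $\Omega(\log N)$ bits from the location of each sign change. We begin with an idealized function.

Let $m=2\nu$, and let $\Lambda$ have the $2\nu^2$ rows $(e_j\pm e_{\nu+j'})^\top$, with $j,j'\in\mathcal I^\nu$. Then $\Lambda^\top\Lambda=mI$. For a power of two $L$, set

$$
d=\nu\log_2L,\qquad M=4L^2,\qquad
\kappa_j=\begin{cases}2L+1,&j\le\nu,\\1,&j>\nu.\end{cases}
$$

Write $\mathbb H_M=\{\pm\frac12,\dots,\pm(M-\frac12)\}$. Take variables $\delta_{e,t}\in[-1,1]$, indexed by the rows $e$ of $\Lambda$ and by $t\in\mathbb H_M$. With $S_e=\sum_t\delta_{e,t}$, define

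$$
J(\delta)=\sum_{j=1}^m\frac{\kappa_j}{2}\sum_{l\in\mathbb H_L}\big|(\Lambda^\top S)_j-2m\kappa_jl\big|-\sum_{e,t}t\,\delta_{e,t}. \tag{6}
$$

**Lemma IV.1.** *There are a constant $J^*$ and affine maps $X,\Pi$ such that*

$$
\operatorname{dist}(X(\delta),\mathcal S_d)\le2\big(J^*-J(\delta)\big)+\Pi(\delta)\qquad\text{for all }\delta. \tag{7}
$$

*The coefficients of $\delta$ in $X$ and $\Pi$ have modulus at most $1/2$. Each vertex of $\mathcal S_d$ equals $X(\delta)$ for some $\delta$ at which the right side of (7) vanishes.*

*Proof.* For integers $|z|\le M$,

$$
\sum_{t\in\mathbb H_M}|z-t|=z^2+M^2. \tag{8}
$$

Write each absolute value in (6) as a maximum over a sign $\tau_{jl}$. Put $n_j=\frac12\sum_l\tau_{jl}\in\{-L,\dots,L\}$ and $v_j=\kappa_jn_j$. The maximized expression is

$$
\sum_{e,t}\delta_{e,t}\big((\Lambda v)_e-t\big)-m\sum_j\kappa_j^2\sum_ll\,\tau_{jl}.
$$

Let $\delta^n_{e,t}=\operatorname{sgn}((\Lambda v)_e-t)$. By (8), the first sum is at most

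$$
\|\Lambda v\|_2^2+2\nu^2M^2-\tfrac12\|\delta-\delta^n\|_1,
$$

with equality at $\delta=\delta^n$. By (8) with $L$ in place of $M$,

$$
-\sum_ll\,\tau_{jl}=\sum_l\tau_{jl}(n_j-l)-2n_j^2\le L^2-n_j^2,
$$

with equality at $\tau_{jl}=\operatorname{sgn}(n_j-l)$. The terms quadratic in $n$ cancel, because $\|\Lambda v\|_2^2=m\sum_j\kappa_j^2n_j^2$.

Set $J^*=2\nu^2M^2+mL^2\sum_j\kappa_j^2$. Then $J(\delta^n)=J^*$ for every $n\in\{-L,\dots,L\}^m$, and every $\delta$ has some $n$ with

$$
2\big(J^*-J(\delta)\big)\ge\|\delta-\delta^n\|_1. \tag{9}
$$

For the row $e=(e_j+e_{\nu+j'})^\top$, the integer $(\Lambda v)_e=(2L+1)n_j+n_{\nu+j'}$ determines the pair $(n_j,n_{\nu+j'})$. Any $0/1$ function $f$ of this integer equals

$$
f(-M)+\sum_t\big(f(t+\tfrac12)-f(t-\tfrac12)\big)\frac{1+\delta^n_{e,t}}2. \tag{10}
$$

Split the vertices of $\mathcal H_d$ into $\nu$ blocks of size $\log_2L$. Let $n_j$ and $n_{\nu+j}$ each select a subset of block $j$, through their binary digits modulo $L$. Call $(j,j')$ *bad* if an edge joins the subsets selected by $n_j$ and $n_{\nu+j'}$, or if $j=j'$ and these subsets differ.

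Use (10) to define $X$ and $\Pi$ so that $X(\delta^n)$ indicates the set selected by $n_1,\dots,n_\nu$ and $\Pi(\delta^n)$ counts the bad pairs. Distinct pairs use distinct rows, which gives the coefficient bound. If $\Pi(\delta^n)=0$, the selected set is stable, and every stable set arises in this way. Finally,

$$
\operatorname{dist}(X(\delta),\mathcal S_d)\le\tfrac12\|\delta-\delta^n\|_1+\Pi(\delta^n)\le\|\delta-\delta^n\|_1+\Pi(\delta).
$$

Together with (9), this proves (7). ∎

The matrix $\Lambda$ does not depend on $L$. A single plant can therefore reproduce (6) at every resolution.

**Theorem IV.2.** *For every even $m\ge2$, there is a one-channel plant with oscillation index $m$ such that, on the uniform grid,*

$$
\operatorname{sxc}(\mathcal F)\ge N^{c_0m/21}
$$

*for all sufficiently large $N$. The plant is a chain of $m^3/2+1$ integrators with $B_u=B_p$ and $T=1$.*

*Proof.* **Step 1: the plant.** Choose distinct times $\phi_e\in(0,\frac12)$, one for each row of $\Lambda$, and $r_1,\dots,r_m\in(\frac12,1)$, with all differences $r_j-\phi_e$ distinct. Set $a(s)=\prod_j(s-r_j)$ and $G=\gamma G_0$, where $G_0$ is the interpolating polynomial with

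$$
G_0(0)=0,\qquad G_0(r_j-\phi_e)=\Lambda_{ej}\,a'(r_j)/a(\phi_e).
$$

Both polynomials have degree at most $m^3/2$. For the integrator chain, $e^{As}B_p$ lists the monomials $s^i/i!$, so suitable $\alpha$ and $C$ realize $a$ and $G$. Assumption III.1 holds for large $N$, since $G(1/N)\ne0$.

Because $G(0)=0$, the function $Y$ in (4) is continuous. For small $\gamma>0$, (4) gives $\|Y\|_\infty\le2\|a\|_\infty$. Hence $Y-a$ and its one-sided derivatives are $O(\gamma)$, uniformly over grids and gains. Fix $\gamma$ so small that $Y$ is strictly monotone near each $r_j$ and has the sign of $a$ elsewhere. The oscillation index is then $m$.

**Step 2: the prescription.** Let $h=1/N$, and let $L$ be the largest power of two with $L^{10}\le N$. For a constant $K$ chosen below, define two kinds of windows:

- $W_e$ consists of the $2ML^3=8L^5$ grid points following $\phi_e$. It is divided into blocks of length $L^3$, labeled by $t\in\mathbb H_M$.
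- $R_j$ consists of the grid points within $KL^5h$ of $r_j$.

The windows are disjoint for large $N$. Outside them, prescribe $\theta_i=(-1)^i$.

We bound the contributions to $Y-a$ in (4). The prescribed steps form boundedly many runs. On each run, the sum alternates over samples of a bounded Lipschitz function, so it contributes $O(h)$. The windows $W_e$ contribute $O(L^5h)$. These two bounds are independent of $K$.

The windows $R_j$ contribute $O_K(L^5h)$. It follows that $y_i=O_K(L^5h)$ on each $R_j$, which improves their contribution to $O_K(L^{10}h^2)=O_K(h)$.

Thus $|Y-a|\le K_0L^5h$ for large $N$, with $K_0$ independent of $K$. The zeros of $a$ are simple, so a large enough $K\ge6\gamma m+1$ ensures that $y_i$ has the sign of $a(s_i)$ outside the $R_j$. The prescription is regular.

**Step 3: recovery of $J$.** Let $\delta_{e,t}$ be the average gain on block $(e,t)$. On $W_e$ we have $y_i=a(\phi_e)+O(L^5h)$. Hence the block average $\tilde\delta_{e,t}$ of $\mu_i/a(\phi_e)$, which is linear in $\mu$, satisfies

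$$
\tilde\delta_{e,t}=\delta_{e,t}+O(L^{-5}).
$$

For $s_i\in R_j$, expand $a$ at $r_j$ and $G$ at $r_j-\phi_e$. Using $L^{10}h^2\le h$, we obtain

$$
y_i=a'(r_j)\big[s_i-r_j+\gamma hL^3(\Lambda^\top S)_j\big]+O(h).
$$

For $l\in\mathbb H_L$, let $i(j,l)$ index a grid point nearest to $r_j-2\gamma hL^3m\kappa_jl$. These points lie in $R_j$ and are distinct for large $N$. They satisfy

$$
\frac{y_{i(j,l)}}{\gamma hL^3a'(r_j)}=(\Lambda^\top S)_j-2m\kappa_jl+O(L^{-3}).
$$

Define the linear function

$$
\tilde J(\mu)=\sum_j\frac{\kappa_j}2\sum_l\frac{\mu_{i(j,l)}}{\gamma hL^3|a'(r_j)|}-\sum_{e,t}t\,\tilde\delta_{e,t}.
$$

The errors total $O(L^2L^{-3}+L^4L^{-5})=O(1/L)$. Therefore $\tilde J\le J(\delta)+O(1/L)$ on $\mathcal T$. For any $\delta$, equality up to $O(1/L)$ is attained by successively choosing $\theta_{i(j,l)}=\operatorname{sgn}y_{i(j,l)}$.

Replacing $\delta$ by $\tilde\delta$ changes $X$ and $\Pi$ by $O(L^{-3})$. Since $1/L=o(1/d)$, Lemma IV.1 shows that $X(\tilde\delta)$ and $\psi=2(J^*-\tilde J)+\Pi(\tilde\delta)$ satisfy Lemma III.4. The claim follows from (5), because $2^{c_0d}=L^{c_0m/2}$ and $L>N^{1/10}/2$. ∎

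### B. A subset-sum criterion

With several channels, one adjoint output can be steered back to zero many times. The next lemma converts these returns into a lower bound. Given weights $\rho_i$ and $\sigma\in[-1,1]^D$, we now write $S_i=\sum_{l\le i}\rho_l\sigma_l$.

**Lemma IV.3.** *For all large $d$, there are $D=O(d)$ positive integers $\rho_i\le2^{O(d)}$ and a tolerance $\zeta\ge2^{-O(d)}$ with the following property. Let Assumption III.1 hold, and let the free gains of a regular prescription determine a pair $(\sigma,\tau)$ that ranges over all of $[-1,1]^{2D}$. If linear functions $\tilde\sigma_i,Z_i$ of $\mu$ always satisfy*

$$
|\tilde\sigma_i-\sigma_i|\le\zeta,\qquad|Z_i-\tau_i(4\rho_i\sigma_i-S_{i-1})|\le\zeta, \tag{11}
$$

*then (5) holds.*

*Proof.* Assign a sign $\pi_l$ to each vertex and each edge of $\mathcal H_d$, listing the vertices first. The vertices with sign $+1$ form a stable set exactly when the edge signs can be chosen so that $\pi_v+\pi_{v'}+\pi_{vv'}=-1$ on every edge.

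Half of each residual lies in $\{-1,0,1,2\}$. Adding the equations with multipliers $1,4,4^2,\dots$ therefore gives one equivalent equation $\sum_lc_l\pi_l=b$, with integers $c_l\ge0$. Set

$$
K=1+|b|+\sum_lc_l,\qquad\rho_{2l-1}=3^lK+c_l,\qquad\rho_{2l}=3^lK.
$$

For a sign vector $\sigma$, uniqueness of balanced ternary expansions shows that $S_D=b$ exactly when $\sigma_{2l}=-\sigma_{2l-1}$ for all $l$ and $\pi_l=\sigma_{2l-1}$ solves the equation. Moreover, $|S_{i-1}|\le2\rho_i$.

Define $X_l=(1+\tilde\sigma_{2l-1})/2$ for $l\le d$, and

$$
\psi=9\sum_i\rho_i^2+b^2-2\sum_i\rho_i(Z_i+b\tilde\sigma_i).
$$

Suppose first that the errors in (11) vanish and that $\sigma,\tau$ are sign vectors. Then $Z_i\le4\rho_i-\sigma_iS_{i-1}$, with equality for $\tau_i=\sigma_i$. Since $2\sum_i\rho_i\sigma_iS_{i-1}=S_D^2-\sum_i\rho_i^2$,

$$
\psi\ge(S_D-b)^2\ge\operatorname{dist}(X,\mathcal S_d),
$$

and every stable set is attained with $\psi=0$.

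The error-free vector $(\tilde\sigma,Z)$ is affine in each coordinate of $(\sigma,\tau)$. It is therefore a convex combination of its values at sign vectors, and $\psi\ge\operatorname{dist}(X,\mathcal S_d)$ holds on the whole cube. All coefficients are at most $2^{O(d)}$, so a tolerance $\zeta=2^{-O(d)}$ changes $X$ and $\psi$ by at most $\eta/2$. Lemma III.4 applies. ∎

### C. Two channels on a nonuniform grid

Consider a double integrator and a single integrator, sampled as in (1):

$$
\begin{gathered}
\dot x^1=u^1+p^1,\qquad\dot x^2=u^2+p^2,\qquad\dot x^3=x^1,\\
|p^1|\le|x^2|,\qquad|p^2|\le|x^1|,\qquad\alpha^\top x=x^2+x^3/9.
\end{gathered}\tag{12}
$$

**Theorem IV.4.** *There is $c>0$ such that, for every $T>0$ and all sufficiently large $N$, plant (12) satisfies $\operatorname{sxc}(\mathcal F)\ge2^{cN}$ on some $N$-step grid whose steps are at most $2T/N$.*

*Proof.* Here $a(s)=(s/9,1)^\top$, and $G(s)$ exchanges the two coordinates. Assumption III.1 holds. Denote the two adjoint outputs by $(y,z)$, starting from $(0,1)$. A step of length $h$ first adds $h/9$ to $y$, then reads the outputs, and finally applies

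$$
(y,z)\leftarrow(y+h\theta^2z,\ z+h\theta^1y).
$$

Choose $d=\Omega(N)$ so that the $D$ of Lemma IV.3 satisfies $4D\le N/2$. Set $\epsilon_i=\epsilon^{D+1-i}$ and $E=\epsilon^{2D+1}$. All limits below are taken as $\epsilon\to0$ with $N$ fixed, uniformly in the free gains. Note that $\epsilon_{i-1}=o(\epsilon_i)$ and $E/\epsilon_i=o(\epsilon_i)$.

The first $4D$ adjoint steps form $D$ stages. Stage $i$ is given below, with $\sigma_i$ and $\tau_i$ free.

| Step | Length | $\theta^1$ | $\theta^2$ |
|---|---|---|---|
| (a) | $\epsilon_i$ | $1$ | $-1$ |
| (b) | $9E\rho_i/(8\epsilon_i)$ | $-\sigma_i$ | $1$ |
| (c) | $\ell_i$ | $1$ | $1$ |
| (d) | $E$ | $\tau_i$ | $1$ |

The remaining steps have equal lengths and free gains, and they fill the time interval.

Let $(\bar y,\bar z)$ be the reference trajectory with $\sigma=\tau=0$. If $(\bar y_b,\bar z_b)$ is its value after (b), choose

$$
\ell_i=-\frac{\bar y_b+E/9}{\bar z_b+1/9}.
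$$

The reference output $\bar y$ in (d) is then exactly zero. Inductively, stage $i$ starts with $\bar y=o(\epsilon_i)$, and $\bar z=1+o(1)$ throughout. Hence $\bar y_b=-(\frac89+o(1))\epsilon_i$ and $\ell_i=(\frac45+o(1))\epsilon_i>0$. The outputs $\bar y$ in (a), (b) and (c) are asymptotic to $\epsilon_i/9$, $-8\epsilon_i/9$ and $-4\epsilon_i/5$.

Put $v=y-\bar y$ and $\xi=z-\bar z$. We claim that stage $i$ starts with $v=o(E\epsilon_i)$ and $\xi=E(S_{i-1}+o(1))$. This is true for $i=1$. Up to errors $o(E\epsilon_i)$ in $v$ and $o(E)$ in $\xi$, the steps act as follows:

- (a) subtracts $E\epsilon_iS_{i-1}$ from $v$;
- (b) adds $E\rho_i\sigma_i$ to $\xi$;
- (c) adds $\frac45E\epsilon_iS_i$ to $v$;
- (d) changes neither.

The stage ends with $v=O(E\epsilon_i)$ and $\xi=E(S_i+o(1))$, which proves the claim. The output of channel 1 in (d) is

$$
\tfrac15E\epsilon_i\big(4\rho_i\sigma_i-S_{i-1}+o(1)\big).
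$$

At each fixed gain, the deviation is negligible relative to the reference output. The prescription is therefore regular. Take $\tilde\sigma_i=9\mu^1/(8\epsilon_i)$ at step (b), and $Z_i=5\mu^1/(E\epsilon_i)$ at step (d). For small $\epsilon$, these satisfy (11) and all steps are at most $2T/N$. Lemma IV.3 gives the bound. ∎

### D. Six channels on a uniform grid

The previous example uses widely separated step lengths. With more channels, commutators produce the same scales on a uniform grid. Let $T=1$ and $x,\hat x\in\mathbb R^3$. With indices modulo three, consider

$$
\begin{gathered}
\dot x^j=u^j+p^{j,+}+p^{j,-},\qquad\dot{\hat x}^j=\hat u^j,\\
|p^{j,\pm}|\le\tfrac12|x^{j+1}\pm\hat x^{j+1}|,\qquad\alpha^\top(x,\hat x)=x^1+x^2.
\end{gathered}\tag{13}
$$

**Theorem IV.5.** *For every sufficiently large power of two $N$, plant (13) satisfies $\operatorname{sxc}(\mathcal F)\ge2^{N^{1/30}}$ on the uniform grid.*

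*Proof.* We have $A=0$, $B_u=I$ and $C$ invertible, so Assumption III.1 holds. Write $N=2^n$ and $h=1/N$. Channels $(j,\pm)$ share one adjoint output $\lambda^j$. Starting from $\lambda=(1,1,0)$, each step simultaneously applies

$$
\lambda^{j+1}\leftarrow\lambda^{j+1}+h\vartheta^j\lambda^j,\qquad\vartheta^j=(\theta^{j,+}+\theta^{j,-})/2.
$$

Fixed gains give any $\vartheta^j\in\{-1,0,1\}$. Thus one step realizes $E_{j+1,j}(\pm h)$, where $E_{ij}(t)=I+te_ie_j^\top$.

**Step 1: short products.** For distinct $i,j,l$,

$$
E_{ij}(st)=E_{il}(s)E_{lj}(t)E_{il}(-s)E_{lj}(-t). \tag{14}
$$

Apply (14) to $E_{ij}(\pm2^{-r})$, splitting $r$ as evenly as possible. If $n\le r\le2n$, one or two rounds give at most 16 factors of the form $E_{k+1,k}(\pm2^{-r'})$ with $n/4-1\le r'\le n$. Each takes $2^{n-r'}\le2N^{3/4}$ steps. If $r>2n$, repeated splitting gives $O(r^2)$ factors with exponents in $[n,2n]$.

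By binary expansion, for any $t,t'\in2^{-r}\mathbb Z$ of modulus at most $h/2$, the matrix $E_{31}(t)E_{32}(t'-t)$ is realized exactly in at most $\ell=O(N^{3/4}r^3)$ steps.

**Step 2: moves.** A *move* $(t,t')$ consists of $4\ell$ steps $E_{32}(h)$, the product just constructed, and $4\ell$ steps $E_{32}(-h)$. In its first step only, the two gains of $\lambda^3$ are left free, with average $\vartheta$. The matrices $E_{31}$ and $E_{32}$ commute. Hence the move preserves $\lambda^2=1$ and acts on $\xi=\lambda^1-1$ and $y=\lambda^3$ by

$$
\xi\leftarrow\xi+h\vartheta y,\qquad\text{then}\qquad y\leftarrow y+t\xi+t'. \tag{15}
$$

Suppose that $\ell h\le1/8$, and that $|\xi|\le1/4$ and $|y|<h$ at both ends of the move. Each coordinate then changes by at most $2h$ per step, so $\lambda^1,\lambda^2\in[\frac12,2]$. After the first step, every output $\lambda^3$ read during the move is positive, since the initial rise $4\ell h$ exceeds $2\ell h+h$. Such moves form a regular prescription.

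**Step 3: the stages.** Take $d=\lfloor N^{1/29}\rfloor$, the weights of Lemma IV.3, and $\rho=\sum_i\rho_i$. Put $\epsilon=2^{-c_1d}$ for a large integer constant $c_1$, and $\epsilon_i=\epsilon^{D+1-i}$. Stage $i$ consists of the two moves

$$
(-5\epsilon_i,\ \epsilon\rho_i),\qquad(4\epsilon_i,\ -\epsilon\rho_i).
$$

Append a final move $(0,0)$, and leave all later gains free. Let $\sigma_i$ be the free average in the second move of stage $i$, and let $\tau_i$ be the one in the following move. We may take $r=O(d^2)$, so the moves use $O(N^{3/4}d^7)=o(N)$ steps in total.

We show by induction over the moves that $|\xi|\le2h\epsilon\rho$. While this holds, (15) implies that $y$ differs by at most $20h\epsilon\epsilon_i\rho$ from $\epsilon\rho_i$ in the middle of stage $i$, and from zero at its end. Each move therefore adds to $\xi$ its intended increment, $0$ or $h\epsilon\rho_i\sigma_i$, with error at most $20h\epsilon^2\rho$. Since $20(2D+1)\epsilon\le1$, the induction closes.

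These bounds give the conditions of Steps 1 and 2 for large $N$. They also show that, at the end of stage $i$,

$$
y=h\epsilon\epsilon_i\big(4S_i-5S_{i-1}+O(D\rho\epsilon)\big),
$$

where $4S_i-5S_{i-1}=4\rho_i\sigma_i-S_{i-1}$.

At the start of a move, $\vartheta y$ is the average of two coordinates of $\mu$. Divide it by $\epsilon\rho_i$ when $\vartheta=\sigma_i$ to define $\tilde\sigma_i$, and by $h\epsilon\epsilon_i$ when $\vartheta=\tau_i$ to define $Z_i$. The errors in (11) are $O(D\rho\epsilon)$, which is below $\zeta$ for large $c_1$. Lemma IV.3 completes the proof. ∎

## V. Conclusion

For the sampled model (1), the exponential size of [1] can be reduced to a polynomial whenever there is one channel. In the worst case, the degree of that polynomial must grow linearly with the oscillation index. With two channels and arbitrary grids, exponential size is unavoidable for a single three-state plant. With six channels, polynomial size fails on uniform grids as well.

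These bounds concern exact descriptions of the robust feasible set, and do not limit the running time of a solver on one planning instance. We have not determined whether two channels can force superpolynomial size on uniform grids, or the best constant in the exponent of Theorem IV.2.
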